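# Updated Lower Expectations over Long Observation Records in Imprecise Continuous-Time Hidden Markov Chains: A Variational Formula and an Ergodic Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what an imprecise continuous-time hidden Markov chain infers about its hidden trajectory from a long record of observations. The chain is assumed to be uniformly mixing, and its outputs may be discrete or continuous. Our main result concerns sums of functions of the state at $n$ time points. For every record, their updated lower and upper expectations are given by a convex relative entropy programme, up to an error of order $\sqrt{n\log n}$. This order cannot be improved. For stationary records we deduce an ergodic theorem: the updated model for the empirical distribution of the states converges to the vacuous model on an explicit convex set. If the transition rates are known up to a relative error $\delta$, the limiting interval for a time average has width of order $\sqrt\delta$. Retaining only the Markov processes gives width $O(\delta)$.

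## 1. Introduction

An *imprecise continuous-time Markov chain* (ICTMC) describes a finite-state system whose transition rates are only known to lie in a given set (Škulj, 2015; Krak et al., 2017b). It consists of all processes compatible with these rates, including those whose rates depend on time and on their own past. Admitting the non-Markovian processes allows expectation bounds to be computed by backward recursion. For many inferences it also costs nothing, because the bounds are attained by Markov processes.

Krak et al. (2017a) added noisy outputs to this model and updated it with the generalised Bayes' rule. They gave an efficient algorithm for functions of the state at one time point, and left functions of several time points as an open problem. The latter include the usual questions about a long record. For what fraction of the time was the system in a given state? How many errors does a reconstructed state sequence contain? Behind the computational problem lies a more basic one: how much does the updated model know about the trajectory as a whole?

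We answer these questions for uniformly mixing chains. Theorem 3 gives a variational formula for the updated upper expectation of any sum over time points. It holds for every record, and its error term has the optimal order. Theorem 6 identifies the limit of the updated model for stationary records. Theorem 7 shows that, after updating, the non-Markovian processes change the order of magnitude of the imprecision. With rates known up to a relative error $\delta$, the interval for the current state has width $O(\delta)$, the interval for a time average has limiting width of order $\sqrt\delta$, and the interval for a fixed past state becomes vacuous.

One mechanism underlies these results. After some histories a process can choose rates that make the remaining observations likely, and after the others it can make them unlikely. Bayes' rule then discards the second kind of history, even if the first kind was exponentially rare. Our formula says how rare a set of trajectories can be selected in this way.

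All proofs are given in the appendices.

### 1.1 Related Work

Ergodic theory for imprecise Markov chains has been developed without conditioning on outputs (de Cooman et al., 2016; T'Joens and De Bock, 2021). There, expected time averages are the same whether or not non-Markovian processes are admitted. Mauá et al. (2013) proved a similar equivalence for filtering in hidden models. For queries that precede the evidence, de Cooman et al. (2010) exhibited dilation in a three-node chain and measured the extra imprecision experimentally. Part (ii) of Theorem 7 is an elementary long-run version of their example. Asymptotic dilation in static models was studied by Herron et al. (1997). For Markov decision processes, Baier et al. (2017) showed that maximising a conditional expected reward is PSPACE-hard and requires tracking the accumulated reward. We know of no earlier limit theorem for updated time averages in imprecise hidden Markov chains.

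Several ingredients come from other fields. Variational problems with a monotone parameter and one constraint per time point are familiar from the generalised random energy model (Bovier and Kurkova, 2004) and from time-inhomogeneous branching random walks (Mallein, 2015). That analogy guided our formula, although we use no result about those models. Vacuous limit laws occur in the law of large numbers of Peng (2019). Relative entropy neighbourhoods are a standard model of robustness (Hansen and Sargent, 2001), and their square-root sensitivity is well known (Lam, 2016). In those works the neighbourhood is postulated, whereas here it results from Bayes' rule. The forgetting estimates in Appendix A are standard for precise hidden Markov models (Cappé et al., 2005).

## 2. Preliminaries

Let $\mathcal X$ be a finite set with at least two elements. For real functions on $\mathcal X$ we write $p\cdot h:=\sum_xp(x)h(x)$. For any bounded function, $\operatorname{osc}h:=\sup h-\inf h$. Logarithms are natural, and $x_{a:b}:=(x_a,\dots,x_b)$. We mostly state results for upper expectations; lower expectations follow by conjugacy.

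### 2.1 Imprecise Continuous-Time Markov Chains on a Time Grid

Let $\mathcal Q$ be a non-empty, bounded and convex set of rate matrices with separately specified rows, and let $\mathcal M$ be a non-empty set of initial distributions. We denote the upper and lower expectations of the corresponding ICTMC by $\overline{\mathbb E}$ and $\underline{\mathbb E}$. The function $\overline T_th(x):=\overline{\mathbb E}[h(X_{s+t})\mid X_s=x]$ solves
$$\tfrac{d}{dt}\overline T_th=\overline Q\,\overline T_th,\qquad\text{where }\overline Qh(x):=\sup_{Q\in\mathcal Q}Qh(x).$$

Fix time points $0=t_0<t_1<\dots<t_n$, and from now on write $X_k$ for $X_{t_k}$, $k\ge1$. For $k\geq2$, let $\mathcal T_k(x)$ be the set of mass functions $p$ with $p\cdot h\le\overline T_{t_k-t_{k-1}}h(x)$ for all $h$. Define $\mathcal T_1(x)$ in the same way from $\overline{\mathbb E}[h(X_1)]$. It does not depend on $x$, so we may regard $X_0$ as a constant dummy state. All these sets are non-empty, compact and convex.

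A *tree* is a mass function $P$ on $\mathcal X^n$ with $P(\cdot\mid x_{1:k-1})\in\mathcal T_k(x_{k-1})$ for all $k$ and all histories. A *policy* is a family $p_k(x,\cdot)\in\mathcal T_k(x)$; it defines a Markovian tree. By the law of iterated upper expectations (Krak et al., 2017b, Theorem 6.5) and the imprecise Markov property, the upper expectation of any function $\phi$ of $X_{1:n}$ is obtained by maximising over $\mathcal T_k(x_{k-1})$ for $k=n,\dots,1$ in turn. Hence
$$\overline{\mathbb E}[\phi]=\max_{P\text{ a tree}}\mathbb E_P[\phi].\tag{1}$$

We make one standing assumption.

**(P)** There is an $\epsilon>0$ such that $p(x')\ge\epsilon$ for all $k,x,x'$ and all $p\in\mathcal T_k(x)$.

This holds, uniformly in $n$, if $t_k-t_{k-1}\ge\Delta>0$ and the transitions with positive lower rate form a strongly connected graph. Indeed, let $A$ be the matrix of off-diagonal lower rates and let $q$ bound the exit rates. The lower transition probabilities over time $\Delta$ then dominate the entries of $e^{-q\Delta}e^{\Delta A}$.

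### 2.2 Observations and Updating

As in Krak et al. (2017a), the output model is precise, and an observation at time $t_k$ enters through its likelihood $g_k(x)\geq0$, which is a probability or a density. We assume that $g_k\not\equiv0$ and scale it so that $\max g_k=1$. A time point without an observation has $g_k\equiv1$. We call $y=(g_1,\dots,g_n)$ the *record*, and put
$$L_k:=\prod_{j>k}g_j(X_j),\qquad L:=L_0,\qquad\underline\beta_k(x):=\underline{\mathbb E}[L_k\mid X_k=x],\qquad\overline\beta_k(x):=\overline{\mathbb E}[L_k\mid X_k=x].$$

By (P), $\underline{\mathbb E}[L]\ge\epsilon^n>0$. The updated upper expectation $\overline{\mathbb E}[\phi\mid y]$ is therefore the unique root of $\mu\mapsto\overline{\mathbb E}[L(\phi-\mu)]$ (Krak et al., 2017a, Sections 4 and 5.1). By (1),
$$\overline{\mathbb E}[\phi\mid y]=\max_{P\text{ a tree}}\mathbb E_{P^y}[\phi],\qquad\text{where }P^y:=\frac{PL}{\mathbb E_P[L]}.\tag{2}$$

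Products are easy to evaluate. For functions $w_j\ge0$, the functions $W_k(x):=\overline{\mathbb E}[\prod_{j>k}w_j(X_j)\mid X_k=x]$ satisfy
$$W_n=1,\qquad W_{k-1}(x)=\max_{p\in\mathcal T_k(x)}p\cdot(w_kW_k).\tag{3}$$
A single policy attains all these maxima. The same holds for lower expectations, with minima.

## 3. Functions on Many Time Points

Consider a sum
$$S:=\sum_{k=1}^nf_k(X_k),\qquad0\le f_k\le1.$$
Other ranges follow by an affine transformation. The functions $f_k$ may depend on the record, so $S$ can count the errors of an estimated state sequence.

### 3.1 An Entropy Programme

**Definition 1.** For a mass function $R$ on $\mathcal X^n$, a tree $P$ and $0\le k<n$, the *surplus* at time $k$ is
$$s_k(R,P):=\mathbb E_R\left[\log\frac{\mathbb E_P[L_k\mid X_{1:k}]}{\underline\beta_k(X_k)}-\mathrm{KL}\bigl(R(\cdot\mid X_{1:k})\,\big\|\,P^y(\cdot\mid X_{1:k})\bigr)\right],\tag{4}$$
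where $P^y(\cdot\mid x_{1:k})\propto P(\cdot\mid x_{1:k})L_k$. We call $R$ *affordable* if there is a tree $P$ with $s_k(R,P)\ge0$ for all $k$. Let $D$ be the supremum of $\mathbb E_R[S]$ over all affordable $R$.

The first term in (4) measures how much better $P$ explains the remaining observations than the worst tree does. This advantage is a budget that $R$ may spend on relative entropy. Only later observations can pay for a deviation, so there is one constraint for each $k$.

Although $R$ and $P$ are exponentially large objects, $D$ has a small description.

**Proposition 2.** $D$ is the value of the following convex programme in $2n|\mathcal X|^2$ variables. Maximise $\sum_{k,x,x'}u_k(x,x')f_k(x')$ over consistent marginal distributions $u_k$ of the pairs $(X_{k-1},X_k)$ and over $z_k(x,\cdot)\in\bigl(\sum_{x'}u_k(x,x')\bigr)\mathcal T_k(x)$, subject to
$$\sum_{j>k}\sum_{x,x'}u_j(x,x')\log\frac{z_j(x,x')g_j(x')}{u_j(x,x')}\ \ge\ \sum_{x,x'}u_{k+1}(x,x')\log\underline\beta_k(x)\qquad(0\le k<n).$$

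### 3.2 The Variational Formula

We also need a dual description. A *schedule* is a sequence $b$ with $0=b_0<b_1\le\dots\le b_n$. For a schedule, define
$$Z_k:=\sum_{j>k}\frac{f_j(X_j)}{b_j},\qquad H_k(x):=\overline{\mathbb E}[L_ke^{Z_k}\mid X_k=x],\qquad\Gamma_k(b):=\log\max_x\frac{H_k(x)}{\underline\beta_k(x)},$$
and
$$\Phi(b):=\sum_{k=0}^{n-1}(b_{k+1}-b_k)\,\Gamma_k(b).\tag{5}$$
Evaluating $\Phi(b)$ takes two passes of recursion (3). Let $\mathcal B_B$ be the set of schedules with $b_1\geq1/B$ and $b_n\le B$.

**Theorem 3.** Assume (P). For every record, every sum $S$ and every schedule $b$,
$$\overline{\mathbb E}[S\mid y]\le D\le\Phi(b).$$
Conversely, if $n\ge9$ and $2\le B\le\sqrt{n/\log n}$, there is a $b\in\mathcal B_B$ with
$$\Phi(b)\le\overline{\mathbb E}[S\mid y]+\frac{111}{\epsilon^2}\,\frac nB.\tag{6}$$
In particular, both $D$ and $\inf_b\Phi(b)$ lie within $111\,\epsilon^{-2}\sqrt{n\log n}$ of $\overline{\mathbb E}[S\mid y]$.

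Thus every schedule gives a guaranteed outer bound, and the best one is asymptotically exact. No assumption is made about how the record was generated. The proof uses only compactness, convexity and (P), so it also covers discrete-time imprecise hidden Markov chains with precise outputs.

The tree constructed in the proof has two modes. It follows a policy as long as the trajectory stays on course. Otherwise it switches permanently to the policy that makes the remaining observations least likely.

**Proposition 4.** There are a two-state ICTMC with $t_k=k$ and a constant $c>0$ with the following property. For every large $n$, some record and some sum $S$ satisfy $D\ge\overline{\mathbb E}[S\mid y]+c\sqrt{n\log n}$.

## 4. Long-Run Behaviour

In this section $t_k=k\Delta$, and $(g_k)_{k\ge1}$ is a stationary ergodic random sequence. This is the case whenever the observations are stationary and ergodic, whether or not the model generated them. We write $y_n$ for the first $n$ terms.

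### 4.1 An Ergodic Theorem for the Updated Model

**Proposition 5.** Almost surely, the limits
$$\overline\Lambda(h):=\lim_{n\to\infty}\frac1n\log\overline{\mathbb E}\Bigl[L\,e^{\sum_{k\le n}h(X_k)}\Bigr],\qquad\underline\Lambda:=\lim_{n\to\infty}\frac1n\log\underline{\mathbb E}[L]$$
exist for all $h\colon\mathcal X\to\mathbb R$. They are non-random and do not depend on $\mathcal M$.

We call $\gamma:=\overline\Lambda(0)-\underline\Lambda\geq0$ the *likelihood gap*. Let $\hat\pi_n$ be the empirical distribution of $X_1,\dots,X_n$, and define the set of mass functions
$$\Pi:=\bigl\{\pi:\ \pi\cdot h\le\overline\Lambda(h)-\underline\Lambda\ \text{ for all }h\bigr\}.$$

**Theorem 6.** The set $\Pi$ is non-empty, compact and convex. Almost surely, for every continuous function $\phi$ on the probability simplex,
$$\lim_{n\to\infty}\overline{\mathbb E}[\phi(\hat\pi_n)\mid y_n]=\max_{\pi\in\Pi}\phi(\pi).$$
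In particular, for every $f\colon\mathcal X\to\mathbb R$,
$$\lim_{n\to\infty}\overline{\mathbb E}\Bigl[\frac1n\sum_{k=1}^nf(X_k)\Bigm|y_n\Bigr]=\rho(f):=\inf_{\theta>0}\frac{\overline\Lambda(\theta f)-\underline\Lambda}{\theta}.\tag{7}$$

The right-hand side of (7) is the bound obtained by maximising the numerator of Bayes' rule and minimising its denominator separately. One would expect this to be loose, since no single process need do both. The theorem says that it is asymptotically exact.

### 4.2 The Price of Dropping the Markov Property

Fix an irreducible rate matrix $Q_0$ and a single initial distribution. For $0<\delta\le1/2$, consider
$$\mathcal Q_\delta:=\bigl\{Q:\ |Q(x,x')-Q_0(x,x')|\le\delta\,Q_0(x,x')\text{ for all }x\ne x'\bigr\}.$$
Assumption (P) holds with an $\epsilon$ that does not depend on $\delta$. The subscript $0$ refers to the precise chain with rate matrix $Q_0$.

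**Theorem 7.** Suppose that $g_1$ is almost surely strictly positive, and is non-constant with positive probability. Let $f$ be non-constant and let $S_n:=\sum_{k\le n}f(X_k)$. Then, almost surely, the limits
$$m:=\lim_n\tfrac1n\mathbb E_0[S_n\mid y_n],\qquad\sigma^2:=\lim_n\tfrac1n\operatorname{Var}_0(S_n\mid y_n)$$
exist and are non-random, with $\sigma>0$. Moreover, there are constants $c,C>0$ such that, for every $\delta\in(0,1/2]$, we have $c\delta\le\gamma\le C\delta$ and the following statements hold almost surely.

(i) The updated lower and upper expectations of $S_n/n$ converge to limits that lie within $C\delta$ of $m-\sigma\sqrt{2\gamma}$ and $m+\sigma\sqrt{2\gamma}$, respectively.

(ii) For every fixed $s$, the updated lower and upper expectations of $f(X_s)$ converge to $\min f$ and $\max f$.

(iii) For every Markov process $P$ in the ICTMC and all $k\le n$,
$$\bigl|\mathbb E_P[f(X_k)\mid y_n]-\mathbb E_0[f(X_k)\mid y_n]\bigr|\le C\delta.$$
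For $k=n$, the same bound holds for the updated lower and upper expectations of the whole ICTMC.

The square root has a simple explanation. The likelihood gap is linear in $\delta$, while the relative entropy needed to shift a time average is quadratic in the shift. By (i) and (iii), the ratio between the limiting widths with and without the non-Markovian processes tends to infinity as $\delta\to0$.

## 5. Conclusions and Future Work

For sums over time points, updating an imprecise hidden Markov chain amounts to optimising over a relative entropy neighbourhood, up to an error of optimal order $\sqrt{n\log n}$. The size of the neighbourhood is set by the gap between the upper and lower likelihood of the observations still to come. This yields a convex programme, an ergodic theorem and a square-root law. For practice, the results mean that a Markov assumption is irrelevant to filtering but decisive for retrospective inference.

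We have not treated chains that violate (P), where the initial model may never be forgotten, nor imprecise output models. For stationary records, the analogy with branching random walks suggests that the error in Theorem 3 is only logarithmic when $\gamma>0$. We have not proved this.

## Appendix A. Lemmas Used Throughout

**Lemma 8.** Let $w_1,\dots,w_n$ be non-negative and non-zero, and let $W_{a,a'}(x):=\overline{\mathbb E}[\prod_{a<j\le a'}w_j(X_j)\mid X_a=x]$. For $a<a'\le a''$ and $\Sigma:=\sum_{x'}w_{a+1}(x')W_{a+1,a'}(x')$,
$$0<\epsilon\Sigma\le W_{a,a'}\le\Sigma,\qquad W_{a,a'}\min W_{a',a''}\le W_{a,a''}\le W_{a,a'}\max W_{a',a''}.$$
In particular, any two values of $W_{a,a'}$ differ by a factor of at most $1/\epsilon$. The same holds for lower expectations.

*Proof.* The first claim follows from (3) and (P). The second follows because each step of (3) is monotone and positively homogeneous. ∎

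A *Gibbs chain* is a mass function
$$R(x_{1:n})\propto\prod_kp_k(x_{k-1},x_k)\,w_k(x_k),$$
where $\epsilon\le p_k\le1$ and each $w_k$ is non-negative and non-zero. It is a Markov chain. Row $x$ of its $k$-th transition matrix is proportional to $p_k(x,\cdot)v_k(\cdot)$, for a non-zero $v_k\geq0$ that does not depend on $x$. We use these matrices to define conditional expectations after every history.

**Lemma 9.** Let $R$ be a Gibbs chain.

(a) Let $i\le j$, let $U$ be a function of $X_{1:i}$ and let $V$ be a function of $X_{j:n}$. Then
$$\operatorname{osc}\mathbb E_R[V\mid X_i=\cdot\,]\le(1-\epsilon)^{j-i}\operatorname{osc}V,\qquad|\operatorname{Cov}_R(U,V)|\le(1-\epsilon)^{j-i}\operatorname{osc}U\operatorname{osc}V.$$

(b) Let $Z=\sum_{a<j\le a'}z_j(X_j)$, where $\operatorname{osc}z_j\le c_j$ and $c_j$ is non-increasing. Put $v^2:=\sum_{a<j\le a'}c_j^2$. Conditionally on any value of $X_a$, the mean of $Z$ is within $v/\epsilon$ of $\mathbb E_R[Z]$, and its variance is at most $v^2/\epsilon^2$. With conditional probability at least $3/4$,
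$$\Bigl|\sum_{a<j\le k}\bigl(z_j(X_j)-\mathbb E_R[z_j(X_j)]\bigr)\Bigr|\le4v/\epsilon\quad\text{for all }k\le a'.$$

(c) Let $R^s\propto Re^{sZ}$ for $s\in\mathbb R$, and let $Z'$ be another sum as in (b), with parameter $v'$. Conditionally on any value of $X_a$,
$$\log\mathbb E_R[e^{sZ}]\le s\,\mathbb E_R[Z]+\frac{s^2v^2}{2\epsilon^2},\qquad\mathrm{KL}(R^s\|R)\le\frac{s^2v^2}{2\epsilon^2},\qquad\bigl|\mathbb E_{R^s}[Z']-\mathbb E_R[Z']\bigr|\le\frac{|s|vv'}{\epsilon^2}.$$

(d) Put $\bar w_k:=w_k/\sum_xw_k(x)$. For any function $f$ and states $x,x'$,
$$\operatorname{Var}_R\Bigl(\sum_kf(X_k)\Bigr)\ge\frac{\epsilon^4}2\bigl(f(x)-f(x')\bigr)^2\sum_k\bar w_k(x)\bar w_k(x').$$

*Proof.* (a) Every row of the $k$-th transition matrix dominates $\epsilon v_k/\sum_xv_k(x)$. The matrix therefore contracts oscillations by a factor $1-\epsilon$. For the covariance, replace $V$ by $\mathbb E_R[V\mid X_i]$.

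(b) We may centre each $z_j$ so that $\mathbb E_R[z_j(X_j)]=0$. Let $u_k(x):=\mathbb E_R[\sum_{k<j\le a'}z_j(X_j)\mid X_k=x]$. By (a), $|u_k|\le\operatorname{osc}u_k\le v/\epsilon$ for $k\geq a$, and $\operatorname{osc}(z_k+u_k)\le c_k/\epsilon$ for $k>a$. Hence
$$M_k:=\sum_{a<j\le k}z_j(X_j)+u_k(X_k)-u_a(X_a)$$
is a martingale whose $k$-th increment has conditional variance at most $c_k^2/\epsilon^2$. This gives the first two claims. By Kolmogorov's inequality, $\max_k|M_k|\le2v/\epsilon$ with conditional probability at least $3/4$, which gives the third.

(c) Each $R^s$ is a Gibbs chain. The second derivative of $\log\mathbb E_R[e^{sZ}]$ is $\operatorname{Var}_{R^s}(Z)$. The derivative of $\mathrm{KL}(R^s\|R)$ is $s\operatorname{Var}_{R^s}(Z)$, and that of $\mathbb E_{R^s}[Z']$ is $\operatorname{Cov}_{R^s}(Z,Z')$. Apply (b) and the Cauchy–Schwarz inequality.

(d) Given the states with odd index, those with even index are independent, and $X_k=x$ has conditional probability at least $\epsilon^2\bar w_k(x)$. The variance is at least the expected conditional variance. Exchange the two parities and average the resulting bounds. ∎

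## Appendix B. Proofs of the Results in Section 3

We use the equivalent form
$$s_k(R,P)=\mathbb E_R\left[\log\frac{P(X_{k+1:n}\mid X_{1:k})\,L_k}{R(X_{k+1:n}\mid X_{1:k})\,\underline\beta_k(X_k)}\right].\tag{8}$$

**Proof of Proposition 2.** Given $R$ and $P$, let $u_j$ be the pair marginals of $R$, and let
$$z_j(x,x'):=\mathbb E_R\bigl[\mathbb I_{X_{j-1}=x}\,P(x'\mid X_{1:j-1})\bigr].$$
The constraint on $z_j$ holds because $\mathcal T_j(x)$ is convex. Expand (8) by the chain rule and apply the log-sum inequality to each step. This shows that $s_k(R,P)$ is at most the left-hand side of the $k$-th constraint minus its right-hand side.

Conversely, any $(u,z)$ defines a Markov chain $R$ and a policy for which equality holds. The programme is convex because $(u,z)\mapsto u\log(z/u)$ is concave. ∎

**Proof of Theorem 3.** Write $d_k:=b_{k+1}-b_k$ and $\theta_j:=1/b_j$. Exchanging the order of summation gives
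$$S=\sum_{k=0}^{n-1}d_kZ_k.\tag{9}$$

*Step 1: the upper bounds.* For every tree $P$, (4) gives $s_k(P^y,P)\ge0$. Hence $\overline{\mathbb E}[S\mid y]\le D$ by (2).

Let $R$ be affordable, with tree $P$. By (8) and Jensen's inequality conditional on $X_{1:k}$,
$$\mathbb E_R[Z_k]\le\mathbb E_R[Z_k]+s_k(R,P)\le\mathbb E_R\Bigl[\log\frac{\mathbb E_P[L_ke^{Z_k}\mid X_{1:k}]}{\underline\beta_k(X_k)}\Bigr]\le\Gamma_k(b).$$
Multiplying by $d_k$ and using (9), we obtain $D\le\Phi(b)$.

*Step 2: a self-consistent schedule.* We turn to (6). Put $\ell:=n/B^2$, so that $\ell\ge\log n\ge1$ and $\sqrt{n\ell}=n/B$. Define
$$K:=25/\epsilon^2,\qquad h_k:=\sum_{j>k}\theta_j^2,\qquad\lambda(h):=K\bigl(\sqrt h+\min\{h,4\ell\}\bigr).$$
For $b\in\mathcal B_B$ and a policy $p$, let $R$ be the Gibbs chain with kernels $p_k$ and weights $g_ke^{\theta_kf_k}$. Put
$$r_k:=\Gamma_k(b)-\mathbb E_R[Z_k],\qquad e_k:=r_k-\lambda(h_k).$$
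These quantities are continuous in $(b,p)$.

Associate with $(b,p)$ the set of all pairs $(b',p')$ such that

- $b'$ minimises $\sum_k(b'_{k+1}-b'_k)e_k$ over $\mathcal B_B$;
- each $p'_k(x,\cdot)$ maximises $q\cdot(g_ke^{\theta_kf_k}H_k)$ over $q\in\mathcal T_k(x)$.

This correspondence maps a compact convex set to itself, has non-empty convex values and has a closed graph. By Kakutani's theorem it has a fixed point $(b,p)$, which we fix from now on.

Since $p$ attains all the maxima in the recursion for $H_k$, every function $V$ of $X_{1:n}$ satisfies
$$\mathbb E_p[L_kV\mid X_{1:k}]=H_k(X_k)\,\mathbb E_R[e^{-Z_k}V\mid X_{1:k}].\tag{10}$$

*Step 3: $\Phi(b)$ is close to $\mathbb E_R[S]$.* By (9), $\Phi(b)=\mathbb E_R[S]+\sum_kd_kr_k$. Comparing $b$ with the constant schedule $1/B$ gives $\sum_kd_ke_k\le e_0/B\le r_0/B$. By (10) and Jensen's inequality,
$$1\ge\mathbb E_p[L]\ge H_0\,e^{-\mathbb E_R[Z_0]}.$$
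Since $\underline\beta_0\ge\epsilon^n$, it follows that $r_0\le n\log(1/\epsilon)$.

It remains to bound
$$\sum_kd_k\lambda(h_k)=\sum_{j=1}^nb_j\bigl(\lambda(h_{j-1})-\lambda(h_j)\bigr).$$
For the square-root term, $b_j(\sqrt{h_{j-1}}-\sqrt{h_j})\le\theta_j/\sqrt{h_{j-1}}$, and
$$\sum_j\frac{\theta_j^2}{h_{j-1}}\le1+\log\frac{h_0}{h_{n-1}}\le1+\log(nB^4)\le4\ell.$$
For the other term, the decrements $\xi_j:=\min\{h_{j-1},4\ell\}-\min\{h_j,4\ell\}$ satisfy $\xi_j\le\theta_j^2$, so $b_j\xi_j\le\sqrt{\xi_j}$. They also satisfy $\sum_j\xi_j\le4\ell$. By the Cauchy–Schwarz inequality, each of the two terms contributes at most $2K\sqrt{n\ell}$. Therefore
$$\Phi(b)\le\mathbb E_R[S]+101\,\epsilon^{-2}\sqrt{n\ell}.\tag{11}$$

*Step 4: a lower bound on $r_k$.* Let $\kappa$ be the first index with $h_\kappa\le4\ell$; it exists because $h_n=0$. We claim that
$$r_k\ge K\bigl(\sqrt{h_k}+\ell\bigr)\qquad\text{for all }k<\kappa.\tag{12}$$
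It suffices to show that $\min_ke_k\ge-3K\ell$.

Suppose that the minimum is negative. The schedule $b$ minimises $\sum_kd_ke_k$ subject to $d_0\ge1/B$, $d_k\ge0$ and $\sum_kd_k\le B$. It therefore places all the free mass $B-1/B>0$ on indices where $e_k$ is minimal. Let $k$ be the last index that carries free mass. Then $b_j=B$ for all $j>k$, so $h_k\le\ell$ and $\lambda(h_k)\le2K\ell$. By (10) and Lemma 9(b,c),
$$\underline\beta_k(x)\le H_k(x)\,\mathbb E_R[e^{-Z_k}\mid X_k=x]\le H_k(x)\exp\Bigl(-\mathbb E_R[Z_k]+\frac{\sqrt{h_k}}\epsilon+\frac{h_k}{2\epsilon^2}\Bigr).$$
Hence $r_k\ge-2\ell/\epsilon^2\geq-K\ell$, and $e_k\ge-3K\ell$. This proves (12).

*Step 5: a set of good trajectories.* Write $\tilde f_j:=f_j(X_j)-\mathbb E_R[f_j(X_j)]$. Let $G$ be the event, determined by $X_{1:\kappa}$, that
$$\sum_{k<j\le\kappa}\theta_j\tilde f_j\le\frac{24\sqrt{h_k}}\epsilon\quad\text{for all }k<\kappa,\qquad\text{and}\qquad\sum_{j\le\kappa}\tilde f_j\ge-\frac{6\sqrt{n\ell}}\epsilon.\tag{13}$$
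We show that $R(G)\ge e^{-2\ell}$.

Split $\{1,\dots,\kappa\}$ into the intervals $I_i:=\{j\le\kappa:4^i<h_{j-1}\le4^{i+1}\}$. Later intervals have smaller $i$. Since $4<h_{j-1}\le n^2$, at most $2\ell$ of them are non-empty. Also, $\sum_{j\in I_i}\theta_j^2\le4^{i+1}$.

Apply Lemma 9(b) twice on $I_i$. Given any past, the following two bounds hold together with probability at least $1/2$:

- all partial sums of $\theta_j\tilde f_j$ from the start of $I_i$ have absolute value at most $8\cdot2^i/\epsilon$;
- $|\sum_{j\in I_i}\tilde f_j|\le4\sqrt{|I_i|}/\epsilon$.

They therefore hold on all the intervals with probability at least $2^{-2\ell}\geq e^{-2\ell}$. Suppose that they do, and let $k+1\in I_i$. Then $2^i<\sqrt{h_k}$, and the first sum in (13) is at most $(16\cdot2^i+8\sum_{i'<i}2^{i'})/\epsilon\le24\cdot2^i/\epsilon$. The second inequality in (13) follows from $\sum_i\sqrt{|I_i|}\le\sqrt{2\ell n}$.

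*Step 6: a tree that selects the good trajectories.* Put $\eta:=e^{-2\ell}/(n+1)$ and $N_k:=R(G\mid X_{1:k})$. For $k\le\kappa$, call a history $x_{1:k}$ *active* if
$$N_j\ge\eta(\kappa+1-j)\quad\text{for all }j\le k.$$
The empty history is active by Step 5. Let $A$ be the event that $X_{1:\kappa}$ is active. Since $N_\kappa=\mathbb I_G$, we have $A\subseteq G$.

Start from an active history $x_{1:k}$ and stop the martingale $N$ at the first inactive time, or at $\kappa$. This gives $N_k\le R(A\mid x_{1:k})+\eta(\kappa-k)$, so
$$R(A\mid x_{1:k})\ge\eta.\tag{14}$$

Define a tree $P$ as follows. It uses $p$ while the history is active, and it continues to use $p$ after time $\kappa$ on $A$. Once the history becomes inactive, it uses a policy that attains all the $\underline\beta_j$.

Fix an active $x_{1:k}$ with $k<\kappa$. On $A$, Jensen's inequality, (13) and Lemma 9(b) give
$$\mathbb E_R[e^{-Z_k}\mid X_{1:\kappa}]\ge\exp\bigl(-\mathbb E_R[Z_k]-25\sqrt{h_k}/\epsilon\bigr).$$
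By Lemma 8, $H_k(x_k)\ge\epsilon^2e^{\Gamma_k(b)}\underline\beta_k(x_k)$. The trees $P$ and $p$ agree on $A$. Combining these facts with (10), (14) and (12), we find
$$\mathbb E_P[L_k\mathbb I_A\mid x_{1:k}]\ge\epsilon^2\eta\,e^{r_k-25\sqrt{h_k}/\epsilon}\,\underline\beta_k(x_k)\ge\epsilon^2\eta\,e^{K\ell}\,\underline\beta_k(x_k).$$

Let $F_k$ be the event that the history first becomes inactive at time $k+1$. By the definition of $P$ and Lemma 8,
$$\mathbb E_P[L_k\mathbb I_{F_k}\mid x_{1:k}]\le\sum_xg_{k+1}(x)\underline\beta_{k+1}(x)\le\underline\beta_k(x_k)/\epsilon.$$
The ratio of the last expectation to the preceding one is at most $\epsilon^{-3}(n+1)e^{(2-K)\ell}\le n^{-2}$. Multiply by $P(x_{1:k})\prod_{j\le k}g_j(x_j)$ and sum over the active histories. This gives $P^y(F_k)\le n^{-2}P^y(A)$. Summing over $k<\kappa$ yields $P^y(A^c)\le1/n$.

*Step 7: conclusion.* Given $X_{1:\kappa}$ in $A$, the remaining states have law proportional to $R(\cdot\mid X_\kappa)e^{-Z_\kappa}$ under $P^y$. By (13), Lemma 9(b,c) and $h_\kappa\le4\ell$, we have on $A$
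$$\mathbb E_{P^y}[S\mid X_{1:\kappa}]\ge\mathbb E_R[S]-\frac{6\sqrt{n\ell}}\epsilon-\frac{\sqrt n}\epsilon-\frac{2\sqrt{n\ell}}{\epsilon^2}.$$
Since $0\le S\le n$ and $P^y(A^c)\le1/n$, it follows that
$$\overline{\mathbb E}[S\mid y]\ge\mathbb E_{P^y}[S]\ge\mathbb E_R[S]-10\,\epsilon^{-2}\sqrt{n\ell}.$$
Together with (11), this proves (6). ∎

**Proof of Proposition 4.** Take $\mathcal X=\{0,1\}$, initial state $1$, $Q(0,1)\in[1,2]$, $Q(1,0)=1$ and $S=\sum_kX_k$. Let
$$g_k(x)=e^{\eta(x-1)},\qquad\eta:=\frac{\log n}{4n},$$
so that $L\propto e^{\eta S}$. This record arises from unit-variance Gaussian outputs with mean $x$ when every observation equals $1/2+\eta$. Below, $c$ and $C$ denote positive absolute constants.

*A lower bound on $D$.* Let $P$ and $P'$ be the homogeneous chains with $Q(0,1)=2$ and $Q(0,1)=1$. Their explicit transition probabilities give, for $j>k$ and both $x$,
$$\mathbb E_P[X_j\mid X_k=x]-\mathbb E_{P'}[X_j\mid X_k=x]\ge1/12.$$
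We have $\underline\beta_k(x)\le\mathbb E_{P'}[L_k\mid X_k=x]$. Apply Jensen's inequality to $P$ and Lemma 9(c) to $P'$. The first term in (4) is then at least $(n-k)(\eta/12-C\eta^2)$.

Let $R\propto P^ye^{\zeta S}$. By Lemma 9(c), the second term in (4) is at most $C\zeta^2(n-k)$. So $R$ is affordable for $\zeta=c\sqrt\eta$ and large $n$. Since $\mathbb E_P[S]\ge2n/3$, integrating the variance bound of Lemma 9(d) over the tilt gives
$$D\ge\mathbb E_R[S]\ge2n/3+c\sqrt{n\log n}.$$

*An upper bound on $\overline{\mathbb E}[S\mid y]$.* For increasing functions the rate $2$ is optimal. Hence every tree $P$ satisfies
$$\mathbb E_P[X_k\mid X_{1:k-1}]\le e^{-3}X_{k-1}+\tfrac23(1-e^{-3}).$$
Summing over $k$ and applying the Azuma–Hoeffding inequality, we see that $W:=(S-2n/3)/\sqrt n$ satisfies $P(W>w)\le Ce^{-cw^2}$ for $w\geq0$, uniformly over trees.

Let $\mu:=2n/3+J\sqrt n$ for a large constant $J$, and put $z:=S-\mu$. Since $\eta\sqrt n\le1$,
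$$\mathbb E_P[z^+e^{\eta z}]\le\sqrt n\,\mathbb E_P[W^+e^{W^+}]\le C\sqrt n,$$
where $C$ does not depend on $J$. For large $n$, we have $-n\le z\le-J\sqrt n/2$ with probability at least $1/2$. On this interval the function $|z|e^{\eta z}$ attains its minimum at an endpoint. It is therefore at least $\min\{n^{3/4},J\sqrt n/4\}$ for large $n$.

Choosing $J>8C$ gives $\mathbb E_P[ze^{\eta z}]<0$ for every tree. Thus $\overline{\mathbb E}[S\mid y]\le2n/3+J\sqrt n$, which completes the proof. ∎

## Appendix C. Proofs of the Results in Section 4

**Proof of Proposition 5.** By Lemma 8, replacing $\mathcal T_1$ by $\mathcal T_2$ changes the expectations by a bounded factor, so we may use the same sets at every step. Take $w_j=g_je^h$. By Lemma 8, the array $\log\max_xW_{a,a'}(x)$ is subadditive. It is also stationary, and bounded in absolute value by a constant times $a'-a$. Kingman's subadditive ergodic theorem gives a non-random almost sure limit. The same argument applies to $\underline\Lambda$.

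The normalised logarithms are $1$-Lipschitz in $h$ for the maximum norm. Convergence on a countable dense set therefore extends to all $h$, uniformly on bounded sets. ∎

Lemma 8 also gives $\log W_{a,a'}=\log W_{0,a'}-\log W_{0,a}+O(1)$. On the same almost sure event we thus have
$$\log W_{a,a'}(x)=(a'-a)\,\overline\Lambda(h)+o(n),\tag{15}$$
uniformly over $0\le a\le a'\le n$, over $x$ and over bounded sets of $h$. The analogous estimate holds for the lower likelihood, with $\underline\Lambda$.

**Proof of Theorem 6.** We work on the event where (15) holds.

*Step 1: time averages.* Both sides of (7) commute with positive affine transformations, so assume that $0\le f\le1$. The constant schedule $b_j=1/\theta$ has $\Phi(b)=\Gamma_0(b)/\theta$. By Theorem 3, the limit superior in (7) is at most $\rho(f)$.

For the converse, fix $B\ge2$ and $\zeta>0$. Given $b\in\mathcal B_B$, round each $\theta_j=1/b_j$ down to a multiple of $\zeta$. This changes each $\Gamma_k$ by at most $\zeta n$. The rounded sequence is monotone, so it has at most $B/\zeta+1$ constant pieces. Apply Lemma 8 to separate the pieces, apply (15) to each, and let $\zeta\to0$. Uniformly in $k$ and $b\in\mathcal B_B$, we obtain
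$$\Gamma_k(b)=\sum_{j>k}\bigl(\overline\Lambda(\theta_jf)-\underline\Lambda\bigr)+o(n)\ge\rho(f)\sum_{j>k}\theta_j-o(n).$$
Hence $\Phi(b)\ge n\rho(f)-o(n)$. By (6), the limit inferior in (7) is at least $\rho(f)-111/(\epsilon^2B)$. Letting $B\to\infty$ proves (7).

As a limit of upper expectations, $\rho$ is sublinear and satisfies $\rho(f)\le\max f$. It is therefore the support function of the non-empty compact convex set of mass functions $\{\pi:\pi\cdot f\le\rho(f)\text{ for all }f\}$. By the definition of $\rho$, this set is $\Pi$.

*Step 2: concentration on $\Pi$.* Let $\pi\notin\Pi$. There are a function $h$, a neighbourhood $U$ of $\pi$ and a number $a>\overline\Lambda(h)-\underline\Lambda$ such that $\pi'\cdot h\ge a$ for all $\pi'\in U$. For every tree,
$$P^y(\hat\pi_n\in U)\le e^{-na}\,\frac{\overline{\mathbb E}[Le^{n\hat\pi_n\cdot h}]}{\underline{\mathbb E}[L]},$$
and the right-hand side tends to zero. By compactness, the distance from $\hat\pi_n$ to $\Pi$ tends to zero in $P^y$-probability, uniformly over trees. Thus the limit superior of $\overline{\mathbb E}[\phi(\hat\pi_n)\mid y_n]$ is at most $\max_\Pi\phi$.

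*Step 3: every point of $\Pi$ is approached.* First let $\pi$ be an exposed point of $\Pi$, so that it is the unique maximiser of $\pi'\cdot f$ over $\Pi$ for some $f$. Choose trees that attain the updated upper expectations in (7). By Steps 1 and 2, every weak limit of the updated laws of $\hat\pi_n$ is supported on $\Pi$ and gives $\pi'\cdot f$ its maximal mean. Hence $\hat\pi_n\to\pi$ in probability.

Now let $\pi=\sum_{i=1}^N\alpha_i\pi_i$ be a convex combination of exposed points, with all $\alpha_i>0$. Split $\{1,\dots,n\}$ into consecutive windows of lengths $\alpha_in+O(1)$. Regard each window as a record in its own right, with any of the sets $\mathcal T_2(x)$ as its first set. The arguments so far used only (P) and (15). They therefore give a tree $P_i$ on window $i$ whose updated empirical distribution converges to $\pi_i$ in probability.

Concatenate these trees into a tree $P$, using any admissible distribution at the first step of each window. The ratio $P/\prod_iP_i$ lies in $[\epsilon^N,\epsilon^{-N}]$, so $P^y\le\epsilon^{-2N}\prod_iP_i^y$. Consequently $\hat\pi_n\to\pi$ in $P^y$-probability, and the limit inferior of $\overline{\mathbb E}[\phi(\hat\pi_n)\mid y_n]$ is at least $\phi(\pi)$. By Straszewicz's theorem, convex combinations of exposed points are dense in $\Pi$. ∎

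**Proof of Theorem 7.** Constants may change from line to line, but they do not depend on $\delta$, $n$ or $\theta$. Write $T:=e^{\Delta Q_0}$. At the first step, $T$ stands for the distribution of $X_1$ under the precise chain.

*Step 1: one transition.* We have $\overline Qh=Q_0h+\delta Jh$, where
$$Jh(x):=\sum_{x'\ne x}Q_0(x,x')\,|h(x')-h(x)|.$$
Variation of constants gives
$$\overline T_\Delta h=Th+\delta\int_0^\Delta e^{(\Delta-t)Q_0}\,J\overline T_th\,dt.$$
By irreducibility, $\max Jh$ is comparable to $\operatorname{osc}h$, and the entries of $e^{(\Delta-t)Q_0}$ are bounded away from zero for $t\le\Delta/2$. Since $\operatorname{osc}\overline Qh\le C\operatorname{osc}h$, Grönwall's inequality shows that $\operatorname{osc}\overline T_th$ is comparable to $\operatorname{osc}h$ for $t\le\Delta$. Therefore
$$c\,\delta\operatorname{osc}h\le\overline T_\Delta h-Th\le C\delta\operatorname{osc}h.\tag{16}$$
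Taking $h=\pm\mathbb I_{x'}$ and using (P), every policy satisfies $|\log(p_k/T)|\le C\delta$ entrywise. In particular, $\gamma\le C\delta$.

*Step 2: the gap is at least of order $\delta$.* Let $v_k:=g_k\overline\beta_k$ and $o_k:=1-\min v_k/\max v_k$. By (16),
$$\overline\beta_{k-1}\ge(1+c\delta o_k)\,Tv_k.$$
Iterating gives $\overline{\mathbb E}[L]\ge\mathbb E_0[L]\prod_k(1+c\delta o_k)$.

For $k<n$, the values of $\overline\beta_k$ lie between $\min v_{k+1}$ and $\max v_{k+1}$. Since $g_k=v_k/\overline\beta_k$ and $\max g_k=1$, we get $\min g_k\ge(1-o_k)(1-o_{k+1})$. Thus $o_k+o_{k+1}\ge\operatorname{osc}g_k$. By Birkhoff's theorem, $n^{-1}\sum_k\operatorname{osc}g_k$ has a positive limit. As $\underline{\mathbb E}[L]\le\mathbb E_0[L]$, it follows that $\gamma\ge c\delta$.

*Step 3: proof of (iii).* For a policy $p$ and $\theta\in\mathbb R$, let $R^{p,\theta}$ be the Gibbs chain with kernels $p_k$ and weights $g_ke^{\theta f}$. Interpolate between $T$ and $p$ through the entrywise kernels $T^{1-s}p_k^s$, whose entries lie in $[\epsilon,1]$. Along this path, the derivative of the mean of $f(X_k)$ is
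$$\sum_j\operatorname{Cov}\bigl(f(X_k),\,\log(p_j/T)(X_{j-1},X_j)\bigr).$$
This is $O(\delta)$ by Lemma 9(a). Hence
$$\bigl|\mathbb E_{R^{p,\theta}}[f(X_k)]-\mathbb E_{R^{T,\theta}}[f(X_k)]\bigr|\le C\delta.\tag{17}$$
Every Markov process in the ICTMC induces a policy, so $\theta=0$ gives the first claim of (iii).

For the second claim, the recursion for $\overline{\mathbb E}[L(f(X_n)-\mu)]$ involves only functions of the current state. Its maximum is therefore attained by a policy, as observed by Mauá et al. (2013). Take $\mu=\overline{\mathbb E}[f(X_n)\mid y_n]$, and argue likewise for $-f$.

*Step 4: the precise chain.* Let $\Psi_n(\theta):=n^{-1}\log\mathbb E_0[e^{\theta S_n}\mid y_n]$. By Proposition 5 applied to the precise chain, $\Psi_n$ converges almost surely to a non-random convex function $\Psi$.

Under any Gibbs chain, write $\tilde f_i$ for the centred version of $f(X_i)$. For $i\le j\le k$,
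$$\mathbb E[\tilde f_i\tilde f_j\tilde f_k]=\operatorname{Cov}(\tilde f_i,\tilde f_j\tilde f_k)=\operatorname{Cov}(\tilde f_i\tilde f_j,\tilde f_k).$$
By Lemma 9(a), this is at most $C(1-\epsilon)^{\max\{j-i,\,k-j\}}$ in absolute value. Summing gives $|\Psi_n'''|\le C$ on $\mathbb R$.

The sequence $(\Psi_n'(0),\Psi_n''(0))$ is bounded by Lemma 9(b). Each of its limit points $(m,\sigma^2)$ satisfies
$$\bigl|\Psi(\theta)-m\theta-\sigma^2\theta^2/2\bigr|\le C|\theta|^3.\tag{18}$$
This determines the limit point, so the limits $m$ and $\sigma^2$ exist and are non-random. Lemma 9(d) and Birkhoff's theorem give $\sigma>0$.

*Step 5: proof of (i).* Sum (17) over $k$ and integrate in $\theta$. Uniformly over policies,
$$\log\mathbb E_p[Le^{\theta S_n}]=\log\mathbb E_p[L]+n\Psi_n(\theta)+O(n\delta|\theta|).$$
Upper expectations of products are attained by policies. Maximising over $p$ therefore gives $\overline\Lambda(\theta f)=\overline\Lambda(0)+\Psi(\theta)+O(\delta|\theta|)$. By (7),
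$$\rho(f)=\inf_{\theta>0}\frac{\gamma+\Psi(\theta)}\theta+O(\delta).$$

Put $\theta_*:=\sqrt{2\gamma}/\sigma$. By (18), the ratio equals $m+\sigma\sqrt{2\gamma}+O(\gamma)$ at $\theta_*$. For $\theta\le2\theta_*$ it is at least
$$m+\gamma/\theta+\sigma^2\theta/2-O(\gamma)\ge m+\sigma\sqrt{2\gamma}-O(\gamma).$$
For $\theta>2\theta_*$, convexity shows that it is at least $\Psi(2\theta_*)/(2\theta_*)=m+\sigma\sqrt{2\gamma}+O(\gamma)$. Since $\gamma\le C\delta$, we conclude that $\rho(f)=m+\sigma\sqrt{2\gamma}+O(\delta)$. Applying this to $-f$ gives the lower limit.

*Step 6: proof of (ii).* Fix a state $x^*$. Let $P$ follow any policy up to time $s$. Afterwards, let it follow a policy that attains $\overline\beta_s$ if $X_s=x^*$, and one that attains $\underline\beta_s$ otherwise. By (P) and (15),
$$\frac{P^y(X_s\ne x^*)}{P^y(X_s=x^*)}\le\frac{\max\underline\beta_s}{\epsilon\,g_s(x^*)\,\overline\beta_s(x^*)}=e^{-\gamma n+o(n)}.$$
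This tends to zero because $\gamma>0$. Take $x^*$ to be a minimiser and then a maximiser of $f$. ∎
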